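\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\AG}{\mathbf{AG}}
\allowdisplaybreaks

\title{Breaking the Square-Root Barrier in Local Private Information Retrieval with Locally Decodable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.2cm}

\begin{abstract}
In local private information retrieval (PIR), the index of the desired message is hidden only from the servers that store it. On the complete graph of degree $d$, the known schemes have rate about $1/(2\sqrt d)$. We determine how much additional replication can improve on this square-root decay. For $2\le\rho\le d$, consider all storage systems in which every message has between $2$ and $\rho$ copies, and no server shares more than a fraction $1/d$ of its messages with any one other server. We show that the largest local PIR capacity in this class lies between $\rho^{-o(1)}\sqrt{\rho/d}$ and $2\sqrt{\rho/d}$, and that the leading constant is $1/2$ when first $d$ and then $\rho$ tend to infinity. The upper bounds cover nonlinear schemes. The lower bounds hold on systems where two servers share at most one message, although on such systems the rate is at most $1/\sqrt d$ if side information is downloaded message by message. Our schemes instead apply the transpose of a locally decodable code, so that one collection of downloaded symbols cancels the interference at many servers. We also treat the affine plane of order $q$, where $N=q^2$ servers share exactly one message per pair. When $q$ is a power of a fixed prime, its local PIR capacity is $N^{-o(1)}$, whereas message-by-message side information gives at most $N^{-1/4}$ and classical PIR gives at most $N^{-1/2}$. More generally, we find the capacity of every even-dimensional affine space of fixed characteristic within a factor $q^{o(1)}$.
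\end{abstract}

\section{Introduction}
A private information retrieval (PIR) scheme lets a user download one of $K$ messages from $N$ non-colluding servers without revealing its index to any of them \cite{chor}. The capacity is the largest number of desired symbols obtained per downloaded symbol. It was found in \cite{SJ17} for servers that each hold the entire database. When each message is kept on only a few servers, the storage is described by a graph or hypergraph whose vertices are servers and whose edges are messages \cite{RTY,BU19,JJ,SGT23}. In that setting, the capacity typically vanishes as the system grows.

To counter this decay, Meel, Nomeir and Ulukus introduced \emph{local PIR} \cite{MNUconf,MNU}, in which a server must be unable to distinguish only among the messages that it stores. They showed that the capacity stays bounded away from zero on stars, paths and cycles. On the complete graph of degree $d=N-1$, their scheme has rate about $1/(2\sqrt d)$, and their upper bound is $1/2$. Other privacy requirements, and a local PIR scheme for a particular family of hypergraphs, appear in \cite{NMU}.

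These results leave open whether a large, well-spread system can support local PIR at a high rate. The requirement that the data be well spread is essential, since disjoint pairs of mirrored servers already have rate at least $1/2$. We express it by allowing a server to share at most a fraction $1/d$ of its messages with any one other server. For a graph or a uniform multigraph, $d$ is simply the minimum number of neighbors. Placements with small overlaps, such as Steiner systems, are also standard in distributed storage \cite{ERR}. We ask for the best capacity under this requirement when each message may have $\rho$ copies.

In this work, we show that for $\rho\le d$ the answer is $\sqrt{\rho/d}$ up to a factor $\rho^{o(1)}$. We also identify the leading constant as $1/2$ in the iterated limit $d\to\infty$, $\rho\to\infty$. For $\rho=2$, our converse shows that the square-root decay in \cite{MNU} is unavoidable on complete graphs and multigraphs. For large $\rho$, the gain of $\sqrt\rho$ needs a new type of scheme. If two servers share at most one message and side information is downloaded message by message, as in the simple-graph schemes of \cite{MNU}, then the rate is at most $1/\sqrt d$ for every $\rho$. We overcome this barrier by placing a locally decodable code on the servers that do \emph{not} store the desired message, and using its transpose to compute many interference terms at once. The same method applies to affine spaces, which generalize complete graphs. In particular, the affine plane of fixed characteristic with $N$ servers has local PIR capacity $N^{-o(1)}$, although each server holds only a fraction $1/\sqrt N$ of the database.

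Locally decodable codes have long been connected with PIR. In \cite{KT}, they describe the answers of the servers. In \cite{FVY,Lav}, codes with disjoint recovery sets, including codes from transversal designs, encode the database to reduce storage. Here the database is uncoded, and the code serves only to compress side information. Several of our ingredients come from earlier work. The queries to the storing servers are those of \cite{SRR}. Reading $b$ symbols with $b+1$ queries, as in Section~\ref{sec:paley}, is in the spirit of \cite{SRR,SJLDC}. Our code for affine spaces uses Lucas' theorem to control restrictions to lines, as in lifted codes \cite{GKS}, and carry-free digit sets, as in \cite{Behrend}. The square-root tradeoff is analogous to Yao's box problem \cite{Yao}, which was applied to PIR with preprocessing in \cite{CK}. For the constant $1/2$, we adapt the conditional-copy argument with which Tian \cite{Tian}, building on \cite{Duursma,ZY}, recently settled the exact-repair tradeoff of regenerating codes with $k=d$.

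Section~\ref{sec:model} gives the model and two examples, and Section~\ref{sec:results} states the results. The schemes are in Section~\ref{sec:lower} and the converses in Section~\ref{sec:upper}. Section~\ref{sec:conclusion} lists what remains open.

\textbf{Notations:} We write $[n]=\{1,\ldots,n\}$ and $W_{\mathcal J}=(W_k)_{k\in\mathcal J}$. Vectors are columns, and $\bm e_i$ is a unit vector. Logarithms are to base $2$, while entropies are measured in message symbols.

\section{System Model and Preliminaries}\label{sec:model}

\subsection{Problem Setting}
We use the model of \cite{MNU}, with any number of copies per message. A storage system $G$ has $N$ servers and $K$ independent messages $W_1,\ldots,W_K$, each consisting of $L$ uniform symbols of a finite field. Message $W_k$ is stored on the servers in $\cR_k\subseteq[N]$. Server $n$ stores the messages indexed by $\cI_n=\{k:n\in\cR_k\}$, and $M_n=|\cI_n|\ge1$.

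To retrieve $W_k$, the user sends a possibly empty query $Q_n^{[k]}$ to each server $n$. The collection $\mathcal Q$ of all queries is independent of the messages. Server $n$ answers with $A_n^{[k]}=\phi_n(Q_n^{[k]},W_{\cI_n})$, where $\phi_n$ is a fixed function. A \emph{local PIR scheme} satisfies
\begin{align}
&H(W_k|A_{[N]}^{[k]},\mathcal Q)=0, && k\in[K],\label{eq:decode}\\
&Q_n^{[k]}\text{ and }Q_n^{[k']}\text{ have the same distribution}, && n\in[N],\ k,k'\in\cI_n.\label{eq:privacy}
\end{align}
The desired index $\theta$ is uniform on $[K]$, so the rate is
\begin{align}
R=\frac{KL}{\sum_{k=1}^K D_k},\qquad D_k=\sum_{n=1}^N H(A_n^{[k]}).
\end{align}
The capacity $C(G)$ is the supremum of $R$ over all schemes and message lengths. The classical capacity $C_{PIR}(G)$ is obtained by imposing \eqref{eq:privacy} for all $k,k'\in[K]$.

When $\theta=k$, we call the servers outside $\cR_k$ \emph{helpers}. Local privacy places no restriction on what a helper learns.

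\subsection{Motivating Examples}
\begin{example}[The square-root barrier]
Suppose that a server divides its $d$ messages into groups of size $t$, and returns one sum of symbols per group. This is private. To extract a desired symbol, the user fetches the other $t-1$ symbols of its group from helpers. The cost is $d/t+t-1\ge2\sqrt d-1$ per desired symbol. Repeating this at more servers multiplies the download and the number of desired symbols by the same factor.
\end{example}

\begin{example}[Sharing side information]\label{ex:cube}
Suppose that each of $s$ servers storing $W_\theta$ returns a desired bit plus the sum of $2^{s-1}$ interfering bits. Let the helpers be the vertices of the cube $\{0,1\}^s$. Assume that the interfering messages of server $i$ correspond to the edges in direction $i$, and that each is also stored at the two ends of its edge. Every helper returns the sum of the $s$ bits on its edges.

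Add the answers of the helpers $x$ with $x_i=1$. Each edge in direction $i$ is counted once, and every other edge is counted twice or not at all. The result is the interference at server $i$. Thus $2^s$ downloaded bits replace $s2^{s-1}$.
\end{example}

The decoder in Example~\ref{ex:cube} is the transpose of the Hadamard encoder. To obtain a gain for a whole system, every message needs such a configuration around it, compatible with privacy. Moreover, when $d$ is comparable to $\rho$, the code must be far shorter than the Hadamard code.

\subsection{Definitions}
\begin{definition}[$(\rho,d)$-systems]
For integers $\rho\ge2$ and $d\ge1$, we call $G$ a $(\rho,d)$-system if $2\le|\cR_k|\le\rho$ for all $k$, and
\begin{align}\label{eq:overlap}
|\cI_i\cap\cI_n|\le M_i/d\qquad\text{for all }i\ne n.
\end{align}
We write $C^*(\rho,d)$ for the supremum of $C(G)$ over all $(\rho,d)$-systems.
\end{definition}
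Every server shares a message with another server, so \eqref{eq:overlap} implies $M_i\ge d$.

\begin{definition}[Simple systems]
A system $G$ is simple if any two servers share at most one message. We then call the sets $\cR_k$ lines. The system $G^{(r)}$ stores $r$ messages on each line of $G$.
\end{definition}
If the lines of a simple system $G$ have sizes between $2$ and $\rho$, and every server lies on at least $d$ lines, then $G^{(r)}$ is a $(\rho,d)$-system for every $r\ge1$. The case $\rho=2$ gives the simple graphs and $r$-multigraphs of \cite{MNU}.

The \emph{affine space} $\AG(m,q)$ is the simple system whose servers are the points of $\F_q^m$ and whose lines are the affine lines. Any two servers share exactly one message, and
\begin{align}
N=q^m,\qquad \rho=q,\qquad d=\frac{N-1}{q-1}\ge\frac Nq.
\end{align}
For $q=2$, this is the complete graph $\mathbf K_N$.

\begin{definition}[Separate side information]
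A scheme has separate side information if the answer of every helper is a tuple in which each entry depends only on the query and on one message, specified by the query.
\end{definition}

\section{Main Results}\label{sec:results}
Our first result determines the best capacity for all $\rho\le d$, within a factor that is subpolynomial in $\rho$ and independent of $d$.

\begin{theorem}\label{thm:main}
Every $(\rho,d)$-system satisfies $C(G)\le2\sqrt{\rho/d}$. For all $2\le\rho\le d$, there is a simple $(\rho,d)$-system $G$ such that
\begin{align}\label{eq:mainlower}
C(G^{(r)})\ge\frac{1}{64}\,2^{-4\sqrt{\log\rho\,\log\log\rho}}\sqrt{\frac\rho d}\qquad\text{for every }r\ge1.
\end{align}
In particular, $C^*(\rho,d)=\rho^{1/2-o(1)}d^{-1/2}$ as $\rho\to\infty$, uniformly in $d\ge\rho$.
\end{theorem}

For $\rho>d$, monotonicity in $\rho$ gives $d^{-o(1)}\le C^*(\rho,d)\le1$. At the other extreme, combining the case $\rho=2$ with the schemes in \cite[Corollary~2 and Theorem~8]{MNU} gives the following.

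\begin{corollary}
Every simple graph $G$ of minimum degree $d\ge1$ satisfies $C(G^{(r)})\le\sqrt{8/d}$. The local PIR capacities of $\mathbf K_N^{(r)}$ and $\mathbf K_{N/2,N/2}^{(r)}$ are $\Theta(1/\sqrt N)$, uniformly in $r$.
\end{corollary}

When $d$ is large in terms of $\rho$, the subpolynomial loss disappears.

\begin{theorem}\label{thm:sharp}
For every fixed $\rho\ge5$,
\begin{align}
\frac12-O\left(\frac1{\sqrt\rho}\right)\le\liminf_{d\to\infty}\frac{C^*(\rho,d)}{\sqrt{\rho/d}}\le\limsup_{d\to\infty}\frac{C^*(\rho,d)}{\sqrt{\rho/d}}\le\frac12,
\end{align}
where the implied constant is absolute. The lower bound is achieved on simple systems.
\end{theorem}

The next result concerns a classical family of systems in which every pair of servers shares data.

\begin{theorem}\label{thm:affine}
Let $q\ge3$ be a power of a prime $p$, let $a\ge1$, and let $N=q^{2a}$. For every $r\ge1$,
\begin{align}
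\frac{2^{-4\sqrt{\log q}}}{12p}\cdot\frac q{\sqrt N}\le C\big(\AG(2a,q)^{(r)}\big)\le\frac{2q}{\sqrt N}.
\end{align}
In particular, for fixed $p$, the affine plane $\AG(2,q)$ has local PIR capacity at least $2^{-O(\sqrt{\log N})}=N^{-o(1)}$.
\end{theorem}

On simple systems, these gains require both coding across messages at the helpers and a suitable placement.

\begin{theorem}\label{thm:barrier}
Let $G$ be a simple $(\rho,d)$-system, with $\rho$ arbitrary. A local PIR scheme on $G$ has rate at most $1/\sqrt d$ if either of the following holds.
\begin{enumerate}
\item The scheme has separate side information.
\item For every $k$, each server outside $\cR_k$ shares a message with at most one server in $\cR_k$.
\end{enumerate}
\end{theorem}

\begin{remark}
The second condition holds for the system of axis-parallel lines in the grid $[q]^{q+1}$. Like the affine plane, this system is simple, with $q$ copies per message and $q+1$ messages per server. Its capacity is at most $q^{-1/2}$, while that of the plane is $q^{-o(1)}$ in fixed characteristic.
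\end{remark}

\begin{remark}
Under classical privacy, $H(A_n^{[k]})$ does not depend on $k$. Decodability gives $\sum_{n\in\cR_k}H(A_n^{[k]})\ge L$. Each point of an affine space lies on a fraction $q/N$ of the lines, so averaging over $k$ gives $C_{PIR}\le q/N$. Table~\ref{tab:rates} compares the three settings.
\end{remark}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c||c|}
\hline
\textbf{System} & $C_{PIR}$ & \textbf{Separate side information} & \textbf{Local PIR capacity}\\
\hline
$\AG(2,q)$ & $\le N^{-1/2}$ & $\le N^{-1/4}$ & $N^{-o(1)}$\\
\hline
$\AG(2a,q)$ & $\le q/N$ & $\le\sqrt{q/N}$ & $q^{1-o(1)}/\sqrt N$\\
\hline
\end{tabular}
\caption{Rates on affine spaces, as $q\to\infty$ through the powers of a fixed prime.}
\label{tab:rates}
\end{table}

\section{Proofs of Capacity Lower Bounds}\label{sec:lower}
We first reduce the design of a scheme to the construction of a code. We then give three codes, one for each of Theorems~\ref{thm:main}--\ref{thm:affine}.

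\subsection{From Locally Decodable Codes to Local PIR}
\begin{definition}[Helper codes]
Let $\cL$ be a set of lines of a simple system, let $\ell\in\cL$, and let $\F$ be a finite field. An $(s,b,h)$ helper code for $(\ell,\cL)$ consists of a set $J\subseteq\ell$ of $s$ servers and at most $h$ labels $\bm g_\sigma\in\F^{J\times[b]}$. Each label is placed at a server $n_\sigma\notin\ell$, and a server may hold several labels. We require that
\begin{align}\label{eq:code}
\bm e_{i,u}\in\mathrm{span}\{\bm g_\sigma:n_\sigma\in f\}
\end{align}
for all $i\in J$, $u\in[b]$, and all lines $f\in\cL\setminus\{\ell\}$ through $i$.
\end{definition}
The labels are the columns of a generator matrix of a code with $sb$ information symbols. Condition \eqref{eq:code} says that the $b$ symbols associated with $i$ can be decoded from any one of these lines through $i$. Outside $\ell$, these lines are disjoint.

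\begin{lemma}\label{lem:scheme}
Let $G$ be simple, let its lines be covered by classes $\cL_1,\ldots,\cL_\mu$, and let $s\ge2$. Suppose that each line $\ell$ is assigned a class $\cL\ni\ell$ and a random $(s,b,h)$ helper code for $(\ell,\cL)$ over a common field $\F$. Suppose also that, for each server $i$, the probability that $i\in J$ is the same for all lines $\ell$ through $i$. Then, for every $r\ge1$,
\begin{align}\label{eq:cost}
\frac1{C(G^{(r)})}\le\frac s{s-1}\left(\mu+\frac h{sb}\right).
\end{align}
\end{lemma}

\begin{Proof}
Let each message consist of $L=(s-1)b$ symbols of $\F$. Write $\bm X_f\in\F^{rL}$ for the concatenation of the $r$ messages on the line $f$. Suppose that $W_\theta$ lies on $\ell$, with class $\cL$.

The user draws the helper code of $\ell$ and picks $i_0\in J$. To the $L$ pairs $(i,u)\in(J\setminus\{i_0\})\times[b]$, it assigns the $L$ unit vectors $\bm\xi_{i,u}\in\F^{rL}$ that select the symbols of $W_\theta$ from $\bm X_\ell$. It sets $\bm\xi_{i_0,u}=\bm0$. It then draws independent uniform vectors $\bm z_1,\ldots,\bm z_b\in\F^{rL}$, and puts $\bm v_{i,u}=\bm z_u+\bm\xi_{i,u}$.

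\emph{Storing servers.} Each server $i\in J$ receives $(\bm v_{i,u})_{u\in[b]}$ and returns the $\mu b$ symbols
\begin{align}\label{eq:storing}
\sum_{f\in\cL_c:\ i\in f}\bm v_{i,u}^\top\bm X_f,\qquad c\in[\mu],\ u\in[b].
\end{align}
The other servers on $\ell$ receive the empty query.

\emph{Helpers.} For each triple $(i,u,f)$ in \eqref{eq:code}, choose coefficients $\lambda_\sigma^{i,u,f}$ that vanish unless $n_\sigma\in f$ and satisfy $\sum_\sigma\lambda_\sigma^{i,u,f}\bm g_\sigma=\bm e_{i,u}$. For each label, the user asks server $n_\sigma$ for the single symbol
\begin{align}
S_\sigma=\sum_{(i,u,f)}\lambda_\sigma^{i,u,f}\,\bm v_{i,u}^\top\bm X_f,
\end{align}
which involves only messages stored at $n_\sigma$.

\emph{Decoding.} Exchanging the order of summation gives
\begin{align}
\sum_\sigma S_\sigma\bm g_\sigma=\sum_{i\in J}\sum_{u\in[b]}\bm e_{i,u}\sum_{f\in\cL\setminus\{\ell\}:\ i\in f}\bm v_{i,u}^\top\bm X_f.
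\end{align}
Subtracting coordinate $(i,u)$ of this vector from the answer \eqref{eq:storing} for the class $\cL$ leaves $\bm v_{i,u}^\top\bm X_\ell$. The differences $\bm v_{i,u}^\top\bm X_\ell-\bm v_{i_0,u}^\top\bm X_\ell$ are the symbols of $W_\theta$.

\emph{Privacy.} A server $i$ that stores $W_\theta$ lies on $\ell$, so it holds no label. With probability $\mathbb P(i\in J)$, it receives $b$ independent uniform vectors, and otherwise it receives nothing. This distribution is the same for all $\theta\in\cI_i$.

\emph{Rate.} The download is at most $\mu sb+h$ symbols, for $(s-1)b$ desired symbols. For long messages, we apply the same queries to every block of $(s-1)b$ symbols. The entropy of the answer lengths is then negligible, as is the loss from encoding messages over another field injectively as strings over $\F$. This proves \eqref{eq:cost}.
\end{Proof}

We will use the following fact from linear algebra. An $s$-dimensional space of functions on a finite set has an \emph{interpolation set}, that is, a set $J$ of $s$ points together with a basis $(P_i)_{i\in J}$ such that $P_i(i)=1$ and $P_i(j)=0$ for $j\in J\setminus\{i\}$.

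\subsection{Storage on Transversal Designs}\label{sec:td}
Let $\mathbb A$ be a finite commutative ring of order $T$. Let $\cZ\subseteq\mathbb A$ have at least two elements, and assume that all differences of distinct elements of $\cZ$ are units. Let $\mathcal B\subseteq\mathbb A$ have $\mu$ elements. The servers are the points of $\cZ\times\mathbb A^2$, and the lines are
\begin{align}
\{(z,z\bm a+\bm c):z\in\cZ\},\qquad \bm a\in\mathbb A\times\mathcal B,\quad\bm c\in\mathbb A^2.
\end{align}
Two points of a line determine $\bm a$ and $\bm c$, so the system is simple. Every line has $|\cZ|$ points, and every point lies on $\mu T$ lines. We group the lines into $\mu$ classes by the second coordinate of $\bm a$. If $|\cZ|\le\rho$ and $T^2\ge d$, we may take $\mu=\lceil d/T\rceil$ and obtain a $(\rho,d)$-system. We always make this choice.

Fix a line $\ell$ with parameters $(\bm a,\bm c)$. For $z\in\cZ$ and $x\in\mathbb A$, write $[z,x]$ for the server $(z,z\bm a+\bm c+(x,0))$. Then $\ell=\{[z,0]:z\in\cZ\}$, which we identify with $\cZ$. The other lines of its class through $[i,0]$ are
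\begin{align}\label{eq:lines}
f_{i,\alpha}=\{[z,\alpha(z-i)]:z\in\cZ\},\qquad\alpha\in\mathbb A\setminus\{0\}.
\end{align}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}
First assume $\rho\ge16$. Set
\begin{align}
\gamma=\sqrt{\log\rho\,\log\log\rho},\qquad w=2^{\lceil\gamma\rceil},
\end{align}
so that $8\le w\le\rho$. Define $m\ge1$ by $w^m\le\rho<w^{m+1}$. Let $T$ be the power of $w$ with $\sqrt{\rho d}\le T<w\sqrt{\rho d}$. Then $T\ge\rho\ge w^m$ and $T^2\ge d$. We use the system of Section~\ref{sec:td} with $\mathbb A=\F_T$, taking $\cZ$ to be an $m$-dimensional $\F_w$-subspace of $\F_T$. Note that $\mu\le2\sqrt{d/\rho}$.

Let $\mathcal P$ be the Reed--Muller space of polynomial functions $\cZ\to\F_w$ of total degree at most $w-2$, where $\cZ$ is viewed as $\F_w^m$. Its dimension is
\begin{align}\label{eq:rmdim}
s=\binom{w-2+m}{m}\ge\frac{w^m}{2\,m!}\ge\frac\rho{2w\,m!},
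\end{align}
and $s\ge w-1\ge2$. Since $\mathcal P$ is translation invariant, every translate of an interpolation set is an interpolation set. Let $J$ be a uniformly random translate of a fixed one, with basis $(P_i)_{i\in J}$. Every point of $\ell$ belongs to $J$ with probability $s/w^m$.

Fix an $\F_w$-subspace $\mathcal Y\subseteq\F_T$ of codimension $m-1$. At every server $[z,x]$ with $z\in\cZ$ and $x\in\mathcal Y\setminus\{0\}$, place the label
\begin{align}
\bm g(z)=(P_j(z))_{j\in J}\in\F_w^J.
\end{align}
There are fewer than $w^m\cdot T/w^{m-1}=wT$ labels.

To verify \eqref{eq:code}, take $i\in J$ and $\alpha\ne0$. The subspace $\alpha\cZ$ has dimension $m$, so it meets $\mathcal Y$ in a nonzero element $\alpha v$, with $v\in\cZ$. For each $\beta\in\F_w\setminus\{0\}$, the server $[i+\beta v,\alpha\beta v]$ lies on $f_{i,\alpha}$ and holds the label $\bm g(i+\beta v)$. A univariate polynomial of degree at most $w-2$ sums to zero over $\F_w$. Hence
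\begin{align}
-\sum_{\beta\ne0}\bm g(i+\beta v)=\bm g(i)=\bm e_i.
\end{align}
We have an $(s,1,wT)$ helper code. Lemma~\ref{lem:scheme} and \eqref{eq:rmdim} give
\begin{align}
\frac1{C(G^{(r)})}\le2\left(2\sqrt{\frac d\rho}+w^2\sqrt{\rho d}\cdot\frac{2w\,m!}{\rho}\right)\le8w^3m!\sqrt{\frac d\rho}.
\end{align}
Here $w\le2^{\gamma+1}$. Also, $m\le(\log\rho)/\gamma\le\log\rho$, so $m!\le2^{m\log\log\rho}\le2^\gamma$. Therefore $8w^3m!\le64\cdot2^{4\gamma}$, which proves \eqref{eq:mainlower}.

If $2\le\rho<16$, let $T$ be the power of $2$ with $\sqrt d\le T<2\sqrt d$. Take $\mathbb A=\F_T$ and $J=\cZ=\{0,1\}$. For each line $f_{i,\alpha}$, place the label $\bm e_i$ at its point outside $\ell$. This is a $(2,1,2T)$ helper code, and
\begin{align}
\frac1{C(G^{(r)})}\le2(\mu+T)\le8\sqrt d\le32\sqrt{d/\rho}.
\end{align}
Thus \eqref{eq:mainlower} holds in this case as well.

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:sharp}}\label{sec:paley}
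Fix $\rho\ge5$, and set $b=\lfloor\sqrt\rho\rfloor$ and $s=\rho-b-1\ge2$. We construct a code in which almost every relevant line decodes $b$ symbols from only $b+1$ labels.

For a prime $p\equiv1\pmod4$, the Paley graph on $\F_p$ joins two elements if their difference is a nonzero square. For all sufficiently large such $p$, it contains every graph on $\rho$ vertices as an induced subgraph \cite{BT}. Applying this to the complete graph with one edge removed gives $\rho$ distinct elements of $\F_p$ whose differences are all squares, except for one pair.

Let $\mathbb A=\F_p^{[s]\times[b]}$, with coordinatewise operations, so that $T=p^{sb}$. Choose
\begin{align}
\cZ=\{z_1,\ldots,z_s,y_0,y_1,\ldots,y_b\}\subseteq\mathbb A
\end{align}
one coordinate at a time. In coordinate $(i,u)$, use the $\rho$ elements above, and assign the exceptional pair to $z_i$ and $y_u$. All differences of distinct elements of $\cZ$ are then units.

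Let $\chi:\mathbb A^\times\to\F_2^{[s]\times[b]}$ record which coordinates of a unit are non-squares. Then $\chi(xx')=\chi(x)+\chi(x')$, and
\begin{align}\label{eq:chi}
\chi(y_0-z_i)=\bm0,\qquad\chi(y_u-z_i)=\bm e_{i,u},\qquad i\in[s],\ u\in[b].
\end{align}

For every line, take $J=\{z_1,\ldots,z_s\}$. Whether a server belongs to $J$ depends only on its first coordinate, as Lemma~\ref{lem:scheme} requires. Place the label $\chi(x)$ at $[y_u,x]$, for all $0\le u\le b$ and $x\in\mathbb A^\times$. If $\alpha$ is a unit, the line $f_{z_i,\alpha}$ carries the labels $\chi(\alpha(y_u-z_i))$, and by \eqref{eq:chi},
\begin{align}
\chi(\alpha(y_u-z_i))-\chi(\alpha(y_0-z_i))=\bm e_{i,u},\qquad u\in[b].
\end{align}
So \eqref{eq:code} holds for these lines.

The ring $\mathbb A$ has at most $sbT/p$ non-units. For each nonzero non-unit $\alpha$ and each $(i,u)\in[s]\times[b]$, place an additional label $\bm e_{i,u}$ at a point of $f_{z_i,\alpha}$ outside $\ell$. The result is an $(s,b,h)$ helper code over $\F_2$ with
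\begin{align}
h=T\left(b+1+\frac{(sb)^2}p\right).
\end{align}

Now let $d\to\infty$. By the prime number theorem for arithmetic progressions, we can choose $p\equiv1\pmod4$ with $T=(1+o(1))\sqrt{\rho d}$. Then $p\to\infty$, $T^2\ge d$ for large $d$, and $\mu=(1+o(1))\sqrt{d/\rho}$. Lemma~\ref{lem:scheme} gives
\begin{align}
\limsup_{d\to\infty}\frac{\sqrt{\rho/d}}{C^*(\rho,d)}\le\frac s{s-1}\left(1+\frac{b+1}b\cdot\frac\rho s\right)=2+O\left(\frac1{\sqrt\rho}\right),
\end{align}
as claimed.

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:affine}}
Here the storage is prescribed, and $\F_q$ may have no suitable subfield. We use the digits of exponents instead.

\begin{lemma}\label{lem:digits}
Let $q\ge3$ be a power of a prime $p$, and let $m\ge1$. There are sets $\mathcal U\subseteq\mathcal E\subseteq\{0,\ldots,q-1\}$ with
\begin{align}\label{eq:sizes}
|\mathcal E|\ge\frac q{2^m},\qquad|\mathcal U|\ge\frac{|\mathcal E|}{mp\,q^{1/m}},
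\end{align}
such that, for every $P\in\mathrm{span}_{\F_q}\{x^e:e\in\mathcal E\}$, all $u,u'\in\mathcal U$ and all $x_0,\alpha\in\F_q$,
\begin{align}\label{eq:orth}
-\sum_{y\in\F_q\setminus\{0\}}y^{u-u'}P(x_0+\alpha y)=
\begin{cases}P(x_0),&u=u',\\0,&u\ne u'.\end{cases}
\end{align}
\end{lemma}

\begin{Proof}
Factor $q=w_1\cdots w_m$, where each $w_t$ is a power of $p$, possibly $1$, and $w_t\le pq^{1/m}$. Write each integer $0\le e<q$ in mixed radix as $e=\sum_te_tw_1\cdots w_{t-1}$, with digits $0\le e_t<w_t$. Let $\mathcal E$ consist of the integers with $e_t<w_t/2$ for all $t$. Then $|\mathcal E|\ge q/2^m$, every element of $\mathcal E$ is at most $(q-1)/2$, and adding two elements of $\mathcal E$ produces no carries. The digit sum takes at most $mpq^{1/m}$ values on $\mathcal E$. Let $\mathcal U$ be a largest subset of $\mathcal E$ on which it is constant. This gives \eqref{eq:sizes}.

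It suffices to prove \eqref{eq:orth} for $P(x)=x^e$ with $e\in\mathcal E$. The left-hand side is then
\begin{align}\label{eq:expand}
\sum_{j=0}^e\binom ejx_0^{e-j}\alpha^j\Big(-\sum_{y\ne0}y^{u+j-u'}\Big).
\end{align}
The factor in parentheses is $1$ if $q-1$ divides $u+j-u'$, and $0$ otherwise. By Lucas' theorem, $\binom ej$ vanishes modulo $p$ unless every base-$p$ digit of $j$ is at most the corresponding digit of $e$. Thus only terms with $j\in\mathcal E$ contribute, and for these,
\begin{align}
-\frac{q-1}2\le u+j-u'\le q-1.
\end{align}
The value $q-1$ would require $u'=0$ and $u>0$, which is impossible because $u$ and $u'$ have equal digit sums. The value $0$ means that $u'=u+j$. As there are no carries, $j$ then has digit sum zero, so $j=0$ and $u=u'$. Hence \eqref{eq:expand} equals $x_0^e$ if $u=u'$, and $0$ otherwise.
\end{Proof}

\emph{Classes.} We cover $\F_q^{2a}$ by $\mu\le2q^{a-1}$ linear subspaces of dimension $a+1$. For $a=1$, take the whole space. For $a\ge2$, identify $\F_q^{2a}$ with $\F_q^2\oplus(\F_{q^{a-1}})^2$. Take the subspaces $\F_q^2\oplus\Lambda$, where $\Lambda$ ranges over the $q^{a-1}+1$ one-dimensional $\F_{q^{a-1}}$-subspaces of the second summand. Each subspace $V$ of the cover defines a class, consisting of the lines whose direction lies in $V$.

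\emph{The code.} Apply Lemma~\ref{lem:digits} with $m=\lceil\sqrt{(\log q)/2}\rceil$, and set $s=|\mathcal E|$ and $b=|\mathcal U|$. Since $q\ge3$, we have $q>2^m$ and hence $s\ge2$. The monomials $x^e$, $e\in\mathcal E$, are linearly independent functions on $\F_q$. Let $J_0\subseteq\F_q$ be an interpolation set for their span, with basis $(P_i)_{i\in J_0}$. We use $\mathcal U$ in place of the index set $[b]$.

Given a line $\ell$, fix a direction vector $\bm v_0$ of $\ell$ and a subspace $V\ni\bm v_0$ of the cover. Pick a uniformly random point $\bm o\in\ell$, and let $J=\{\bm o+i\bm v_0:i\in J_0\}$. Each point of $\ell$ belongs to $J$ with probability $s/q$.

Fix a complement of $\F_q\bm v_0$ in $V$, and one representative $\bm v$ of each one-dimensional subspace of this complement. Every point of $(\bm o+V)\setminus\ell$ has a unique expression $\bm o+x\bm v_0+y\bm v$ with $y\ne0$. Place at this point the label
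\begin{align}
\bm g(x,y)=\big(P_i(x)\,y^u\big)_{i\in J_0,\ u\in\mathcal U}.
\end{align}
There are fewer than $q^{a+1}$ labels. For $i'\in J_0$, every other line of the class through $\bm o+i'\bm v_0$ has the form $\{\bm o+(i'+\alpha y)\bm v_0+y\bm v:y\in\F_q\}$. By \eqref{eq:orth},
\begin{align}
-\sum_{y\ne0}y^{-u'}\bm g(i'+\alpha y,y)=\bm e_{i',u'},\qquad u'\in\mathcal U.
\end{align}
Thus we have an $(s,b,q^{a+1})$ helper code.

\emph{The rate.} Put $\Psi=mp\,4^mq^{1/m}$, so that $\Psi\ge4$ and, by \eqref{eq:sizes}, $sb\ge q^2/\Psi$. Lemma~\ref{lem:scheme} gives
\begin{align}
\frac1{C(\AG(2a,q)^{(r)})}\le2(2+\Psi)q^{a-1}\le3\Psi\,\frac{\sqrt N}q.
\end{align}
By the choice of $m$, we have $4^m\le4\cdot2^{\sqrt{2\log q}}$, $q^{1/m}\le2^{\sqrt{2\log q}}$, and $m\le2^{m-1}\le2^{\sqrt{(\log q)/2}}$. Hence $3\Psi\le12p\,2^{4\sqrt{\log q}}$, which proves the lower bound.

\section{Proofs of Capacity Upper Bounds}\label{sec:upper}
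Fix a $(\rho,d)$-system and any local PIR scheme on it. By \eqref{eq:privacy}, the joint distribution of $(Q_i^{[k]},A_i^{[k]},W_{\cI_i})$ is the same for all $k\in\cI_i$. Let $H_i$ be the common value of $H(A_i^{[k]})$. The total download splits as $\sum_kD_k=D_{\rm in}+D_{\rm out}$, where
\begin{align}
D_{\rm in}=\sum_{i=1}^NM_iH_i,\qquad D_{\rm out}=\sum_{k=1}^K\sum_{n\notin\cR_k}H(A_n^{[k]}).
\end{align}
The idea is to condition on all messages except a small random sample at each storing server. Most helpers then become useless, so the storing servers must reveal the sampled messages themselves.

Fix $0<\kappa\le d$. Independently for every server $i$ and every $f\in\cI_i$, put $f$ in a set $\cM_i$ with probability $\kappa/M_i$. All entropies below are computed for fixed samples, and $\E$ denotes the average over the samples. For a message index $k$ and a server $n$, define
\begin{align}
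\cM_i^k&=\cM_i\setminus\{k\}, &
\mathcal N_k&=\{k\}\cup\bigcup_{i\in\cR_k}\cM_i^k,\\
Z_k&=(\mathcal Q,W_{[K]\setminus\mathcal N_k}), &
\nu_{k,n}&=\sum_{i\in\cR_k\setminus\{n\}}|\cM_i^k\cap\cI_n|.
\end{align}
The count $\nu_{k,n}$ is a sum of independent indicators. By \eqref{eq:overlap}, its mean is at most $\epsilon=\rho\kappa/d$. Therefore
\begin{align}\label{eq:tails}
\mathbb P(\nu_{k,n}\ge1)\le\epsilon,\qquad\mathbb P(\nu_{k,n}\ge2)\le\epsilon^2.
\end{align}
We use two immediate consequences of the definitions.
\begin{itemize}
\item[(a)] If $n\notin\cR_k$ and $\nu_{k,n}=0$, then $A_n^{[k]}$ is a function of $Z_k$.
\item[(b)] If $i\in\cR_k$ and $\nu_{k,i}=0$, then $\mathcal N_k\cap\cI_i=\{k\}\cup\cM_i^k$. Moreover, $\cM_i^k$ is disjoint from $\cM_j^k$ for all $j\in\cR_k\setminus\{i\}$.
\end{itemize}
We also use the standard inequality $I(W;B_1,\ldots,B_m|Z)\le\sum_jI(W;B_j|Z)$, which holds when the $B_j$ are independent given $(W,Z)$.

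\begin{lemma}\label{lem:sample}
Every local PIR scheme on a $(\rho,d)$-system satisfies
\begin{align}\label{eq:sample}
KL\le\frac{D_{\rm in}}\kappa+\sum_{k=1}^K\E\sum_{n:\ \nu_{k,n}\ge1}H(A_n^{[k]}|Z_k).
\end{align}
\end{lemma}

\begin{Proof}
For $k\in\cI_i$, let
\begin{align}
x_{i,k}=I\big(W_k;A_i^{[k]}\,\big|\,Q_i^{[k]},W_{\cI_i\setminus(\cM_i\cup\{k\})}\big).
\end{align}
For $k\in\cM_i$, the conditioning set is $\cI_i\setminus\cM_i$. By local privacy, all these terms can be evaluated with a single query--answer pair. The sampled messages are independent, so $\sum_{k\in\cM_i}x_{i,k}\le H_i$. Since $x_{i,k}$ depends on the samples only through $\cM_i^k$, it is independent of the event $k\in\cM_i$. Taking expectations gives
\begin{align}\label{eq:xsum}
\sum_{k\in\cI_i}\E\,x_{i,k}\le\frac{M_iH_i}\kappa.
\end{align}

Now fix $k$, and consider the servers $i\in\cR_k$ with $\nu_{k,i}=0$. By (b), their answers are independent given $(W_k,Z_k)$, and $I(W_k;A_i^{[k]}|Z_k)=x_{i,k}$. Using \eqref{eq:decode} and (a), we obtain
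\begin{align}
L=I(W_k;A_{[N]}^{[k]}|Z_k)\le\sum_{i\in\cR_k}x_{i,k}+\sum_{n:\ \nu_{k,n}\ge1}H(A_n^{[k]}|Z_k).
\end{align}
Take expectations, sum over $k$, and apply \eqref{eq:xsum}.
\end{Proof}

\subsection{Proof of the Upper Bounds in Theorems~\ref{thm:main} and~\ref{thm:affine}}
By \eqref{eq:tails}, the last term of \eqref{eq:sample} is at most $\epsilon\sum_kD_k$. Hence
\begin{align}
R\le\frac1\kappa+\frac{\rho\kappa}d.
\end{align}
Choosing $\kappa=\sqrt{d/\rho}$ gives $R\le2\sqrt{\rho/d}$. For $\AG(2a,q)^{(r)}$, we have $\rho=q$ and $d\ge N/q$, so $R\le2q/\sqrt N$.

\subsection{Proof of Theorem~\ref{thm:barrier}}
In a simple system, a message $f\ne k$ is stored on at most one server of $\cR_k$. Consequently, $\nu_{k,i}=0$ for all $i\in\cR_k$, and $\mathbb P(f\in\mathcal N_k)\le\kappa/d$.

Suppose that the scheme has separate side information, and let $n\notin\cR_k$. Let $A_{n,f}$ be the part of $A_n^{[k]}$ that depends on $W_f$. These parts are independent given $\mathcal Q$, so
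\begin{align}
\E\,H(A_n^{[k]}|Z_k)=\sum_{f\in\cI_n}\mathbb P(f\in\mathcal N_k)H(A_{n,f}|\mathcal Q)\le\frac\kappa dH(A_n^{[k]}).
\end{align}
Under the second condition of the theorem, at most one server $i$ contributes to $\nu_{k,n}$, so $\mathbb P(\nu_{k,n}\ge1)\le\kappa/d$.

In both cases, \eqref{eq:sample} gives $KL\le D_{\rm in}/\kappa+\kappa D_{\rm out}/d$. Choosing $\kappa=\sqrt d$ proves the theorem.

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:sharp}}
To obtain the constant $1/2$, we take a larger sample and account more carefully for the helpers that see exactly one sampled message. The next lemma is a version of Tian's exact-repair inequality \cite{Tian} for independent sources and partial recovery. Its proof follows his conditional-copy method.

\begin{lemma}\label{lem:copy}
Let $X_1,\ldots,X_m$ be independent finite random variables, and let $A$ be a function of them. For $f\ne k$, let $S_{fk}$ be a function of $X_f$, and put $S_k=(S_{fk})_{f\ne k}$. For every integer $t\ge1$,
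\begin{align}
2t\sum_kI(X_k;A,S_k)\le t(t+1)H(A)+\sum_{k}\sum_{f\ne k}H(S_{fk}).
\end{align}
\end{lemma}

\begin{Proof}
Write $X=(X_1,\ldots,X_m)$ and $X_{>f}=(X_{f+1},\ldots,X_m)$. We define $Y^j=(Y_1^j,\ldots,Y_m^j)$ recursively, with $Y^0$ constant. For $j\ge1$, obtain $Y_f^j$ by passing $X_f$ through the conditional distribution of $(A,X_{>f},Y^{j-1})$ given $X_f$, using fresh randomness for each $f$. Then the pairs $(X_f,Y_f^j)$ are independent over $f$, and $(X_f,Y_f^j)$ has the same distribution as $(X_f,(A,X_{>f},Y^{j-1}))$. Thus every function $\Phi$ of $X_f$ satisfies
\begin{align}\label{eq:drop}
H(\Phi|Y_f^{j-1})-H(\Phi|Y_f^j)=I(\Phi;A,X_{>f}|Y^{j-1})=I(\Phi;A|X_{>f},Y^{j-1}).
\end{align}

Take $\Phi=X_f$ and sum over $f$. By the chain rule, the right-hand sides add up to $I(X;A|Y^{j-1})\le H(A)$. Induction on $j$ gives
\begin{align}\label{eq:revealed}
\sum_fI(X_f;Y_f^j)\le jH(A).
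\end{align}

Next, fix $k$ and take $\Phi=S_{fk}$ with $f<k$. The tuple $X_{>f}$ determines $X_k$, $X_{>k}$, and all $S_{f'k}$ with $f<f'<k$. Hence
\begin{align}
\sum_{f<k}\big[H(S_{fk}|Y_f^{j-1})-H(S_{fk}|Y_f^j)\big]
&\ge\sum_{f<k}I\big(S_{fk};X_k\,\big|\,A,X_{>k},Y^{j-1},(S_{f'k})_{f<f'<k}\big)\notag\\
&=I\big((S_{fk})_{f<k};X_k\,\big|\,A,X_{>k},Y^{j-1}\big)\notag\\
&\ge H(X_k|Y_k^j)-H(X_k|A,S_k)\notag\\
&=I(X_k;A,S_k)-I(X_k;Y_k^j).
\end{align}
The second inequality uses the definition of $Y_k^j$ and the fact that $X_{>k}$ and $(S_{fk})_{f<k}$ determine $S_k$. Sum over $k$ and $j\in[t]$. The left-hand side telescopes, and \eqref{eq:revealed} yields
\begin{align}
\sum_k\sum_{f<k}H(S_{fk})\ge t\sum_kI(X_k;A,S_k)-\binom{t+1}2H(A).
\end{align}
Adding the same inequality for the reversed order of the indices proves the lemma.
\end{Proof}

We return to the samples. Call $k$ \emph{good} if $\nu_{k,i}=0$ for all $i\in\cR_k$. By \eqref{eq:tails}, this has probability at least $1-\rho\epsilon$.

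Let $k$ be good, $i\in\cR_k$ and $f\in\cM_i^k$. Let $S_{fk}^i$ be the tuple of answers $A_n^{[k]}$ of those helpers $n$ that store $W_f$ and have $\nu_{k,n}=1$. Given $Z_k$, this tuple is a function of $W_f$. Each helper with $\nu_{k,n}=1$ appears in exactly one such tuple. Define
\begin{align}
y_{i,k}=I\big(W_k;A_i^{[k]},(S_{fk}^i)_{f\in\cM_i^k}\,\big|\,Z_k\big),\qquad c_{i,k}=\sum_{f\in\cM_i^k}H(S_{fk}^i).
\end{align}
If $k$ is not good, set $y_{i,k}=c_{i,k}=0$.

\emph{Summing over the servers of a message.} For good $k$, property (b) shows that the tuples $(A_i^{[k]},(S_{fk}^i)_f)$, $i\in\cR_k$, are independent given $(W_k,Z_k)$. By \eqref{eq:decode} and (a),
\begin{align}
L\le\sum_{i\in\cR_k}y_{i,k}+\sum_{n\notin\cR_k:\ \nu_{k,n}\ge2}H(A_n^{[k]}).
\end{align}
Together with \eqref{eq:tails}, this gives
\begin{align}\label{eq:permessage}
\sum_k\sum_{i\in\cR_k}\E\,y_{i,k}\ge(1-\rho\epsilon)KL-\epsilon^2D_{\rm out},\qquad
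\sum_k\sum_{i\in\cR_k}\E\,c_{i,k}\le\epsilon D_{\rm out}.
\end{align}

\emph{Summing over the messages of a server.} We claim that, for fixed samples, every server $i$ and every integer $t\ge1$,
\begin{align}\label{eq:perserver}
\sum_{k\in\cM_i}(2t\,y_{i,k}-c_{i,k})\le t(t+1)H_i.
\end{align}
For each good $k\in\cM_i$, property (b) shows that $Z_k$ contains $(Q_i^{[k]},W_{\cI_i\setminus\cM_i})$. By local privacy, the distribution of this pair does not depend on $k$. Draw a value $\tau$ from that distribution. Then, for each good $k\in\cM_i$, draw a value $\zeta_k$ of $Z_k$ conditionally on the pair being equal to $\tau$.

Given $Z_k=\zeta_k$, the messages $(W_f)_{f\in\cM_i}$ are independent and uniform. The answer $A_i^{[k]}$ is a function $A$ of these messages that is determined by $\tau$, and is therefore the same for all these $k$. Each $S_{fk}^i$ is a function of $W_f$ determined by $\zeta_k$. Apply Lemma~\ref{lem:copy} to these functions. For each $k$ that is not good, take $S_{fk}$ constant and drop its nonnegative term. Averaging over $\tau$ and the $\zeta_k$ proves \eqref{eq:perserver}, since conditioning does not increase entropy.

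\emph{Combining the two sums.} The quantities $y_{i,k}$ and $c_{i,k}$ depend on the samples only through $(\cM_j^k)_{j\in\cR_k}$. They are thus independent of the event $k\in\cM_i$. Take expectations in \eqref{eq:perserver}, multiply by $M_i/\kappa$, and sum over $i$. Using \eqref{eq:permessage} and dividing by $2t$, we obtain
\begin{align}
(1-\rho\epsilon)KL\le\frac{t+1}{2\kappa}D_{\rm in}+\left(\frac\epsilon{2t}+\epsilon^2\right)D_{\rm out}.
\end{align}
Let $\eta=\sqrt{\rho/d}$ and choose $\kappa=t/\eta$, so that $\epsilon=t\eta$. For fixed $\rho$ and $t$, and all sufficiently large $d$, we have $\kappa\le d$ and $\rho t\eta<1$. Every scheme on every $(\rho,d)$-system then satisfies
\begin{align}
R\le\frac\eta2\cdot\frac{\max\{1+1/t,\ 1+2t^2\eta\}}{1-\rho t\eta}.
\end{align}
Letting $d\to\infty$ and then $t\to\infty$ completes the proof.

\section{Conclusion}\label{sec:conclusion}
We determined the best local PIR capacity of systems with at most $\rho$ copies per message and relative overlap at most $1/d$, for $\rho\le d$, within a factor $\rho^{o(1)}$. The optimal gain from replication is about $\sqrt\rho$. On simple systems, it requires the helpers to code across messages, and transposed locally decodable codes provide such coding. On affine planes of fixed characteristic, the resulting rate decays more slowly than any power of the number of servers.

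The gains are asymptotic, and we have not optimized the constants or the upload cost. We do not know whether the subpolynomial losses in Theorems~\ref{thm:main} and~\ref{thm:affine} are necessary. In particular, the capacity of affine planes of fixed characteristic might be bounded away from zero. The capacity exponents of planes of prime order and of odd-dimensional affine spaces also remain open, as does the exact leading constant for each fixed $\rho$.

\begin{thebibliography}{99}
\bibitem{chor} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan. Private information retrieval. \emph{Journal of the ACM}, 45(6), 1998.
\bibitem{SJ17} H.~Sun and S.~A. Jafar. The capacity of private information retrieval. \emph{IEEE Trans. Inf. Theory}, 63(7), 2017.
\bibitem{RTY} N.~Raviv, I.~Tamo, and E.~Yaakobi. Private information retrieval in graph-based replication systems. \emph{IEEE Trans. Inf. Theory}, 66(6), 2020.
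\bibitem{BU19} K.~Banawan and S.~Ulukus. Private information retrieval from non-replicated databases. In \emph{IEEE ISIT}, 2019.
\bibitem{JJ} Z.~Jia and S.~A. Jafar. On the asymptotic capacity of $X$-secure $T$-private information retrieval with graph-based replicated storage. \emph{IEEE Trans. Inf. Theory}, 66(10), 2020.
\bibitem{SGT23} B.~Sadeh, Y.~Gu, and I.~Tamo. Bounds on the capacity of private information retrieval over graphs. \emph{IEEE Trans. Inf. Forensics Security}, 18, 2023.
\bibitem{MNUconf} S.~Meel, M.~Nomeir, and S.~Ulukus. Local private information retrieval: A new privacy perspective for graph-based replicated systems. arXiv:2605.10872, 2026.
\bibitem{MNU} S.~Meel, M.~Nomeir, and S.~Ulukus. Local private information retrieval for graph-based replicated systems. arXiv:2608.31150, 2026.
\bibitem{NMU} M.~Nomeir, S.~Meel, and S.~Ulukus. Private information retrieval with arbitrary privacy requirements: Introduction and capacity results. arXiv:2609.15875, 2026.
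\bibitem{ERR} S.~El Rouayheb and K.~Ramchandran. Fractional repetition codes for repair in distributed storage systems. In \emph{Allerton Conference}, 2010.
\bibitem{KT} J.~Katz and L.~Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In \emph{ACM STOC}, 2000.
\bibitem{FVY} A.~Fazeli, A.~Vardy, and E.~Yaakobi. PIR with low storage overhead: Coding instead of replication. arXiv:1505.06241, 2015.
\bibitem{Lav} J.~Lavauzelle. Private information retrieval from transversal designs. arXiv:1709.07952, 2017.
\bibitem{SRR} N.~B. Shah, K.~V. Rashmi, and K.~Ramchandran. One extra bit of download ensures perfectly private information retrieval. In \emph{IEEE ISIT}, 2014.
\bibitem{SJLDC} H.~Sun and S.~A. Jafar. On the capacity of locally decodable codes. \emph{IEEE Trans. Inf. Theory}, 66(10), 2020.
\bibitem{GKS} A.~Guo, S.~Kopparty, and M.~Sudan. New affine-invariant codes from lifting. In \emph{ITCS}, 2013.
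\bibitem{Behrend} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA}, 32(12), 1946.
\bibitem{Yao} A.~C.-C. Yao. Coherent functions and program checkers. In \emph{ACM STOC}, 1990.
\bibitem{CK} H.~Corrigan-Gibbs and D.~Kogan. Private information retrieval with sublinear online time. In \emph{EUROCRYPT}, 2020.
\bibitem{Tian} C.~Tian. Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes. arXiv:2611.40189, 2026.
\bibitem{Duursma} I.~M. Duursma. Shortened regenerating codes. \emph{IEEE Trans. Inf. Theory}, 65(2), 2019.
\bibitem{ZY} Z.~Zhang and R.~W. Yeung. On characterization of entropy function via information inequalities. \emph{IEEE Trans. Inf. Theory}, 44(4), 1998.
\bibitem{BT} B.~Bollob\'as and A.~Thomason. Graphs which contain all small graphs. \emph{European J. Combin.}, 2(1), 1981.
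\end{thebibliography}
\end{document}
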